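\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{ass}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}

\newcommand{\w}{\mathbf{w}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tb}{\tilde{b}}
\newcommand{\tg}{\tilde{g}}
\newcommand{\DS}{\mathsf{S}}
\DeclareMathOperator{\erf}{erf}

\title{Uniform Discounted Regret:\\ A Short Proof via a Corrected Potential}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In online convex optimization, $\lambda$-discounted regret weights each round by a factor that decays geometrically with its age. \citet{Yang25} showed that one algorithm, smoothed online gradient descent (SOGD), has discounted regret $O(\sqrt{\log T/(1-\lambda)})$ for every $\lambda$ in a continuous interval. Their proof needs several delicate properties of the confidence function that SOGD uses to mix its experts. A later derivation of the same rate takes a strongly adaptive regret bound as a black box. In this paper, we give a short, self-contained proof of the original theorem for the original algorithm, with weaker hypotheses and slightly smaller constants. We subtract one term from the usual potential, after which a single Taylor expansion shows that it contracts. The contraction has only half the rate used previously, but this suffices because the windows of SOGD halve from one level to the next. The argument applies directly to each $\lambda$, without interpolation between discount factors or any bound on interval regret.
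\end{abstract}

\section{Introduction}
In online convex optimization (OCO), a learner picks a point $\w_t$ of a convex set $\W\subseteq\R^d$ at each round $t\in[T]$ and then pays $f_t(\w_t)$ for a convex function $f_t$ \citep{Zinkevich03}. When the environment drifts, old rounds should count for less. This leads to the $\lambda$-discounted regret against a comparator $\w\in\W$,
\[
\sum_{t=1}^T\lambda^{T-t}\big(f_t(\w_t)-f_t(\w)\big),\qquad \lambda\in(0,1).
\]
Online gradient descent (OGD) tuned to $\lambda$ keeps it at $O(1/\sqrt{1-\lambda})$, and \citet{Zhang24} asked whether the learner can do without knowing $\lambda$.

\citet[Theorem 3]{Yang25} settled the question with SOGD \citep{Zhang22}, which passes OGD experts through a chain of two-expert combiners. For $Z=1/T$, $\tau\ge\max\{16e,32\log\frac1Z\}$ and $N=\lceil\log_2\frac T\tau\rceil$, they proved that the discounted regret of SOGD is at most
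\begin{equation}\label{eqn:original}
\frac{2GD}{\sqrt{1-\lambda}}\left(4\sqrt{\log\frac1Z}+\sqrt2\right)+\frac{GD(N+1)Z}{1-\lambda}+2GD
\end{equation}
for all $\lambda\in[1-1/\tau,1-1/T]$, where $G$ bounds the gradients and $D$ bounds the diameter of $\W$. The purpose of this paper is to prove this theorem more simply.

\subsection{Technical Challenge}\label{sec:tc}
A combiner with window $n$ keeps a scalar state $x_t$ and gives weight $g(x_t)$ to its expert, where $g$ is a confidence function. It is analyzed through the potential $\Phi(x)=\int_0^xg(z)\,dz$. The original proof has three technical steps.
\begin{enumerate}
\item[(a)] The Taylor remainder of $\Phi$ involves $g'$ on the whole segment between $x_t$ and $x_{t+1}$. It is bounded in terms of $x_t$ alone by a smoothness estimate for $g$, imported from \citet{Daniely19} and \citet{Zhang22}.
\item[(b)] To make $\Phi$ contract by the factor $1-1/n$, the proof shows that $\Phi(x)\le xg(x)/2$ at every reachable state. This uses the convexity of $g$ below its saturation point, a geometric and numerical argument beyond that point, and a lower bound on the point itself.
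\item[(c)] The resulting guarantee covers only a grid of discount factors. An interpolation lemma of \citet{Kapralov10} extends it to the interval.
\end{enumerate}
\citet{Yang26} take another route. They write discounted regret as an average of interval regrets and then invoke the strongly adaptive bound of \citet{Jun17}. The reduction is short, but the adaptation to an unknown time scale happens inside the cited bound, which rests on geometric covering intervals, sleeping experts and coin betting. It also concerns a different algorithm, and gives the leading constant $8\sqrt7$ where \eqref{eqn:original} has $8$.

\subsection{Our Solution and Contributions}
Two observations remove all of (a)--(c). First, the differential equation satisfied by $g$ gives $8g'\le Z+h$, where $h(x)=xg(x)/n$ is \emph{monotone}. The Taylor remainder is therefore at most $(Z+h(x_t)+h(x_{t+1}))/4$. Instead of comparing $h(x_{t+1})$ with $h(x_t)$, we move it into the potential and work with
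\[
P=\Phi-h/4 .
\]
This removes (a). Second, the trivial bound $\Phi(x)\le xg(x)$ already makes $P$ contract by the factor $1-1/(2n)$. Given $\lambda$, consider the first combiner whose window is at most $1/(1-\lambda)$. Every later window is at most half as long, so this weaker contraction is all that the later combiners need. This removes (b). Since we sum with the target $\lambda$ from the start, (c) never arises. The resulting proof invokes no earlier theorem on online learning.

\paragraph{Clarification} The algorithm and the outer structure of the argument are not ours. The potential $\Phi$ is due to \citet{Kapralov10}. The differential equation in the form used here, the Taylor expansion, and the bounds on $|x_t|$ and on the saturation point appear in \citet{Daniely19}. The treatment of conservative updates follows \citet{Zhang22}, and the decomposition of regret along the chain is that of \citet{Yang25}. We reprove everything that we use. Our contribution is the two observations above.

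\paragraph{Organization} Section~\ref{sec:pre} gives the setting and background. The results are stated in Section~\ref{sec:main} and proved in Section~\ref{sec:ana}, and Section~\ref{sec:con} concludes.

\section{Preliminaries and Related Works}\label{sec:pre}
This section fixes the assumptions and notation, and then recalls earlier work on discounting and the predictor inside SOGD.

\subsection{Preliminaries}
The domain $\W$ is closed and convex, $\Pi$ denotes Euclidean projection, and $\log$ is the natural logarithm. The assumptions are those of \citet{Yang25}.
\begin{ass}\label{ass:1} Each $f_t$ is convex on $\W$. \end{ass}
\begin{ass}\label{ass:2} $\|\nabla f_t(\w)\|\le G$ for all $\w\in\W$ and $t\in[T]$. \end{ass}
\begin{ass}\label{ass:3} $\|\w-\w'\|\le D$ for all $\w,\w'\in\W$. \end{ass}
Together they imply $|f_t(\w)-f_t(\w')|\le GD$ on $\W$. For a discount factor $\lambda\in(0,1)$ and a round $s\in[T]$, we write
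\[
m=\frac1{1-\lambda},\qquad \DS[a_t]=\sum_{t=1}^s\lambda^{s-t}a_t
\]
for the effective window and the discounted sum. The operator $\DS$ is linear and monotone, and
\begin{equation}\label{eqn:S}
\DS[1]\le m,\qquad \DS[a_{t+1}-\lambda a_t]=a_{s+1}\quad\text{whenever }a_1=0 .
\end{equation}

\subsection{Discounted Online Learning}
Discounted regret was first studied for prediction with expert advice \citep{CBL06,Freund08}. In that setting, \citet{CB12} treat discounted and interval regret within one analysis of fixed share, and \citet{Kapralov10} propose a chain of combiners to handle all time scales at once. In OCO, \citet{Zhang24} consider discount factors that are revealed to the learner, and \citet{Yang25} obtain the uniform bound \eqref{eqn:original}. The reduction of \citet{Yang26} applies to any strongly adaptive algorithm in the sense of \citet{Daniely15}. It also covers strongly convex and exp-concave losses, which we do not consider.

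\subsection{Discounted-Normal-Predictor}
Discounted-Normal-Predictor with conservative updating (DNP-cu) was introduced by \citet{Kapralov10}. It outputs a confidence in $[0,1]$ before seeing a bit $b_t\in[-1,1]$. Algorithm~\ref{alg:dnp} is the version used by \citet{Zhang22} and \citet{Yang25}. With the convention $\erf(x)=\int_0^xe^{-z^2/2}dz$, its confidence function \citep{Daniely19} is
\begin{equation}\label{eqn:g}
g(x)=\Pi_{[0,1]}[\tg(x)],\qquad
\tg(x)=\sqrt{\frac n8}\,Z\,\erf\left(\frac{x}{\sqrt{8n}}\right)e^{\frac{x^2}{16n}} .
\end{equation}
Differentiating gives
\begin{equation}\label{eqn:ode}
8\tg'(x)=Z+\frac{x\tg(x)}{n}>0 .
\end{equation}
Let $U(n)=\tg^{-1}(1)$. Then $g$ is continuous and nondecreasing. It equals $0$ on $(-\infty,0]$, $\tg$ on $[0,U(n)]$, and $1$ on $[U(n),\infty)$.

\begin{algorithm}[t]
\caption{DNP-cu with window $n$ and parameter $Z$}\label{alg:dnp}
\begin{algorithmic}[1]
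\STATE $x_1=0$ and $\rho=1-1/n$
\FOR{$t=1,\ldots,T$}
\STATE Output $g(x_t)$ and observe $b_t$
\STATE Let $\tb_t=0$ if ($x_t<0$ and $b_t\le0$) or ($x_t>U(n)$ and $b_t\ge0$), and $\tb_t=b_t$ otherwise
\STATE $x_{t+1}=\rho x_t+\tb_t$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Main Results}\label{sec:main}
We state the guarantees for one expert, for one combiner, and for the whole chain. We then add a short observation about the last round.

\subsection{Online Gradient Descent for Discounted OCO}
OGD starts at any $\w_1\in\W$ and sets $\w_{t+1}=\Pi_\W[\w_t-\eta_t\nabla f_t(\w_t)]$. Its standard analysis gives the following bound. We call a sequence \emph{unimodal} if it is nondecreasing up to some index and nonincreasing from there on.

\begin{thm}\label{thm:ogd}
Under Assumptions~\ref{ass:1}--\ref{ass:3}, let $\lambda\in(0,1)$ and $s\in[T]$, and suppose that $a_t=\lambda^{s-t}/\eta_t$ is unimodal on $[s]$. Then, for all $\w\in\W$, OGD satisfies
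\[
\DS\big[f_t(\w_t)-f_t(\w)\big]\le\frac{D^2}2\max_{t\in[s]}a_t+\frac{G^2}2\DS[\eta_t].
\]
In particular, any constant step size $\eta>0$ gives the bound $D^2/(2\eta)+\eta G^2m/2$.
\end{thm}

\subsection{Uniform Discounted Regret of SOGD}
The next theorem bounds the discounted regret of DNP-cu against the constant confidences $0$ and $1$. The factor $\lambda$ need not equal the predictor's own factor $\rho$.

\begin{thm}\label{thm:dnp}
Let $n\ge8e$, $0<Z\le1/e$, $\lambda\in(0,1)$ and $s\in[T]$. For any bits $b_t\in[-1,1]$, Algorithm~\ref{alg:dnp} satisfies
\begin{align}
\DS\big[-g(x_t)b_t\big]&\le\frac{1+Zm}4 &&\text{if } m\ge2n,\label{eqn:keep}\\
\DS\big[(1-g(x_t))b_t\big]&\le\frac{1+Zm}4+8\sqrt{n\log\frac1Z}+2 &&\text{if } n\le m\le2n.\label{eqn:track}
\end{align}
\end{thm}

\paragraph{Remark:} By \eqref{eqn:track}, a combiner whose window matches $m$ keeps up with its own expert. By \eqref{eqn:keep}, a combiner with a shorter window loses almost nothing against the decision passed to it.

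\medskip
Algorithm~\ref{alg:sogd} is Algorithm~4 of \citet{Yang25} with the calls to their Combiner written out. Their grid of discount factors is $\lambda_k=1-1/n_k$.

\begin{algorithm}[t]
\caption{SOGD with parameters $N$ and $Z$}\label{alg:sogd}
\begin{algorithmic}[1]
\STATE For $k\in[N+1]$, let $n_k=T/2^{k-1}$. Level $k$ holds a copy of OGD with constant step size $\frac DG\sqrt{2/n_k}$ and a copy of DNP-cu with window $n_k$ and parameter $Z$
\FOR{$t=1,\ldots,T$}
\STATE Take $\bv_{t,0}\in\W$ from an arbitrary baseline
\FOR{$k=1,\ldots,N+1$}
\STATE Get the point $\w_{t,k}$ and the confidence $\omega_{t,k}$ of level $k$
\STATE $\bv_{t,k}=(1-\omega_{t,k})\bv_{t,k-1}+\omega_{t,k}\w_{t,k}$
\ENDFOR
\STATE Play $\w_t=\bv_{t,N+1}$ and observe $f_t$
\STATE At each level $k$, give $f_t$ to OGD and $b_{t,k}=\big(f_t(\bv_{t,k-1})-f_t(\w_{t,k})\big)/(GD)$ to DNP-cu
\ENDFOR
\end{algorithmic}
\end{algorithm}

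\begin{thm}\label{thm:main}
Let $16e\le\tau\le T$, $0<Z\le1/e$ and $N=\lceil\log_2\frac T\tau\rceil$. Under Assumptions~\ref{ass:1}--\ref{ass:3}, for all $\lambda\in[1-1/\tau,1-1/T]$, $s\in[T]$ and $\w\in\W$, Algorithm~\ref{alg:sogd} satisfies
\[
\sum_{t=1}^s\lambda^{s-t}\big(f_t(\w_t)-f_t(\w)\big)\le
\frac{2GD}{\sqrt{1-\lambda}}\left(4\sqrt{\log\frac1Z}+1\right)+\frac{GD(N+1)Z}{4(1-\lambda)}+2GD .
\]
\end{thm}

\paragraph{Remark:} Taking $s=T$ and $Z=1/T$ gives \eqref{eqn:original}, with $1$ in place of $\sqrt2$ and the middle term divided by $4$. The condition $\tau\le T$ only says that the range of $\lambda$ is nonempty, and it implies $1/T\le1/e$. The hypothesis $\tau\ge32\log\frac1Z$ is no longer needed.

\subsection{Discounted Regret at the Last Round}
Theorem~\ref{thm:main} holds at every round, whereas \eqref{eqn:original} is stated only for the known last round $T$. If one only wants \emph{some} algorithm that meets \eqref{eqn:original}, no aggregation is needed. It is enough to run the step sizes of \citet{Zinkevich03} in reverse order.

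\begin{prop}\label{prop:last}
Under Assumptions~\ref{ass:1}--\ref{ass:3}, OGD with $\eta_t=D/(G\sqrt{T-t+1})$ satisfies, for all $\lambda\in(0,1)$ and $\w\in\W$,
\[
\sum_{t=1}^T\lambda^{T-t}\big(f_t(\w_t)-f_t(\w)\big)\le\frac{2GD}{\sqrt{1-\lambda}} .
\]
\end{prop}

\paragraph{Remark:} At one prescribed round, an unknown $\lambda$ therefore costs only a constant factor. Proposition~\ref{prop:last} says nothing about earlier rounds, and it is not used in the proof of Theorem~\ref{thm:main}.

\section{Analysis}\label{sec:ana}
Sections~\ref{sec:ogd}--\ref{sec:lem} contain the entire proof of Theorem~\ref{thm:main}.

\subsection{Proof of Theorem~\ref{thm:ogd}}\label{sec:ogd}
Let $d_t=\|\w_t-\w\|^2\in[0,D^2]$. Since $f_t$ is convex and projection is nonexpansive,
\[
f_t(\w_t)-f_t(\w)\le\langle\nabla f_t(\w_t),\w_t-\w\rangle\le\frac{d_t-d_{t+1}}{2\eta_t}+\frac{\eta_tG^2}2 .
\]
Apply $\DS$. With $a_0=0$, the positive increments of a unimodal sequence add up to its maximum, so
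\[
\sum_{t=1}^sa_t(d_t-d_{t+1})\le\sum_{t=1}^s(a_t-a_{t-1})d_t\le D^2\max_{t\in[s]}a_t .
\]
For a constant step size, $a_t$ increases to $a_s=1/\eta$, and $\DS[\eta]\le\eta m$. \qed

\subsection{Proof of Theorem~\ref{thm:dnp}}
Write $U=U(n)$. The algorithm drops a bit only if $g(x_t)=0$ and $b_t\le0$, or if $g(x_t)=1$ and $b_t\ge0$. In both cases $-g(x_t)b_t\le0$ and $(1-g(x_t))b_t\le0$. Hence it suffices to prove \eqref{eqn:keep} and \eqref{eqn:track} with $\tb_t$ in place of $b_t$.

By induction on $t$,
\begin{equation}\label{eqn:range}
|x_t|\le n\qquad\text{and}\qquad x_t\le U+1 .
\end{equation}
The first bound holds because $\rho n+1=n$. For the second, $x_t\le U$ gives $x_{t+1}\le\rho U+1$, while $x_t>U$ gives $\tb_t\le0$ and so $x_{t+1}\le x_t$.

Now define
\[
\Phi(x)=\int_0^xg(z)\,dz,\qquad h(x)=\frac{xg(x)}n,\qquad P(x)=\Phi(x)-\frac{h(x)}4 .
\]
As $g$ is nondecreasing and vanishes on $(-\infty,0]$, the function $h$ is nonnegative and nondecreasing, and $0\le\Phi(x)\le xg(x)$. Also $h(x_t)\le1$ by \eqref{eqn:range}. Therefore
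\begin{equation}\label{eqn:P}
P(x_1)=0,\qquad-\frac14\le P(x_t)\le x_tg(x_t).
\end{equation}
The key step is the following inequality, proved in Section~\ref{sec:lem}.
\begin{lem}\label{lem:step}
In every round, $\displaystyle -g(x_t)\tb_t\le P(x_t)-P(x_{t+1})-\frac{x_tg(x_t)}{2n}+\frac Z4$.
\end{lem}
Since $1-\lambda=1/m$, \eqref{eqn:P} gives $P(x_t)\le\lambda P(x_t)+x_tg(x_t)/m$. Insert this into Lemma~\ref{lem:step} and apply $\DS$. By \eqref{eqn:S}, the potentials telescope to $-P(x_{s+1})\le1/4$, and we obtain
\begin{equation}\label{eqn:A}
\DS\big[-g(x_t)\tb_t\big]\le\frac{1+Zm}4+\left(\frac1m-\frac1{2n}\right)\DS\big[x_tg(x_t)\big].
\end{equation}
If $m\ge2n$, the last term is nonpositive, which proves \eqref{eqn:keep}.

Next, the update rule reads $\tb_t=x_{t+1}-\lambda x_t+(\frac1n-\frac1m)x_t$, so \eqref{eqn:S} gives
\begin{equation}\label{eqn:B}
\DS[\tb_t]=x_{s+1}+\left(\frac1n-\frac1m\right)\DS[x_t].
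\end{equation}
If $n\le m\le2n$, the coefficients in parentheses in \eqref{eqn:A} and \eqref{eqn:B} are nonnegative and add up to $\frac1{2n}\le\frac1m$. By \eqref{eqn:range}, each of the sums that they multiply is at most $m(U+1)$, and $x_{s+1}\le U+1$. Adding \eqref{eqn:A} and \eqref{eqn:B} thus yields
\[
\DS\big[(1-g(x_t))\tb_t\big]\le\frac{1+Zm}4+2(U+1).
\]
Finally, $Z\le1/e$ and $\erf(1)\ge e^{-1/2}$ give
\[
\tg\Big(4\sqrt{n\log(1/Z)}\Big)=\sqrt{\frac n8}\,\erf\Big(\sqrt{2\log(1/Z)}\Big)\ge\sqrt{\frac n{8e}}\ge1 .
\]
Hence $U\le4\sqrt{n\log(1/Z)}$, which proves \eqref{eqn:track}. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
The windows halve from $n_1=T$ down to $n_{N+1}\in(\tau/2,\tau]$. They are all at least $8e$, and $|b_{t,k}|\le1$, so Theorem~\ref{thm:dnp} applies at every level. Let $i$ be the first level with $n_i\le m$. Since $m\in[\tau,T]$, this level exists and
\[
n_i\le m\le2n_i,\qquad m\ge2n_k\quad\text{for all }k>i .
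\]
By the convexity of $f_t$ and the definition of $b_{t,k}$,
\[
f_t(\bv_{t,k})\le f_t(\bv_{t,k-1})-GD\,\omega_{t,k}b_{t,k}=f_t(\w_{t,k})+GD\,(1-\omega_{t,k})b_{t,k}.
\]
Using the first expression for $k=N+1,\ldots,i+1$ and the second for $k=i$, we get
\[
\frac{f_t(\w_t)-f_t(\w)}{GD}\le\frac{f_t(\w_{t,i})-f_t(\w)}{GD}+(1-\omega_{t,i})b_{t,i}+\sum_{k=i+1}^{N+1}(-\omega_{t,k}b_{t,k}).
\]
Apply $\DS$, and bound the three parts by Theorem~\ref{thm:ogd}, \eqref{eqn:track} and \eqref{eqn:keep}, respectively. If $K=N+2-i$ is the number of levels involved, then
\[
\frac{\DS[f_t(\w_t)-f_t(\w)]}{GD}\le\sqrt{\frac{n_i}8}+\frac m{\sqrt{2n_i}}+8\sqrt{n_i\log\frac1Z}+2+\frac{K(1+Zm)}4 .
\]
Since $m/2\le n_i\le m$, the first two terms add up to at most $\frac32\sqrt m$. Moreover, $K\le N+1$, and $2^K=2n_i/n_{N+1}\le m$ gives $K\le\log_2m\le2\sqrt m$. The right-hand side is therefore at most
\[
8\sqrt{m\log\frac1Z}+2\sqrt m+\frac{(N+1)Zm}4+2,
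\]
which is the claimed bound. \qed

\paragraph{Remark:} For $\tau=16e$, the same bound holds for every $\lambda\in(0,1)$, which is the range covered by \citet{Yang26}. If $m<\tau$, the regret is trivially at most $GDm\le8GD\sqrt m$. If $m>T$, take $i=1$ and use $\DS[1]\le T=n_1$ in the two places where $m\le2n_i$ was needed. The positive parts of the coefficients in \eqref{eqn:A} and \eqref{eqn:B} add up to at most $1/n_1$, so \eqref{eqn:track} still holds, and the term $m/\sqrt{2n_1}$ from Theorem~\ref{thm:ogd} becomes $T/\sqrt{2T}\le\sqrt m$.

\subsection{Proof of Lemma~\ref{lem:step}}\label{sec:lem}
Write $x=x_t$ and $y=x_{t+1}$. By \eqref{eqn:range}, the step $y-x=\tb_t-x/n$ lies in $[-2,2]$. By \eqref{eqn:ode}, $8g'=Z+h$ on $(0,U)$, while $g'=0$ outside $[0,U]$. Since $h$ is nonnegative and nondecreasing,
\[
8g'(z)\le Z+h(x)+h(y)\qquad\text{for all }z\notin\{0,U\}\text{ between }x\text{ and }y .
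\]
As $g$ is continuous and piecewise smooth, and $(y-x)^2/2\le2$, Taylor's formula gives
\[
\Phi(y)-\Phi(x)=g(x)(y-x)+\int_x^y(y-z)g'(z)\,dz\le g(x)\tb_t-h(x)+\frac{Z+h(x)+h(y)}4 .
\]
Subtracting $(h(y)-h(x))/4$ from both sides yields $P(y)-P(x)\le g(x)\tb_t-h(x)/2+Z/4$, which is the lemma. \qed

\subsection{Proof of Proposition~\ref{prop:last}}
We apply Theorem~\ref{thm:ogd} with $s=T$. Writing $j=T-t+1$, we have $a_t=\frac GD\lambda^{j-1}\sqrt j$, which is log-concave and hence unimodal. Since $j\lambda^{2(j-1)}\le j\lambda^{j-1}\le\sum_{l=0}^{j-1}\lambda^l\le m$, its maximum is at most $\frac GD\sqrt m$. Furthermore,
\[
\frac GD\,\DS[\eta_t]=\sum_{j=1}^T\frac{\lambda^{j-1}}{\sqrt j}\le\sum_{1\le j\le m}\frac1{\sqrt j}+\frac1{\sqrt m}\sum_{j>m}\lambda^{j-1}\le3\sqrt m .
\]
The regret is thus at most $(\frac12+\frac32)GD\sqrt m$. \qed

\section{Conclusion}\label{sec:con}
We have given an elementary proof of the uniform discounted regret bound of \citet{Yang25} for SOGD. Subtracting $h/4$ from the potential absorbs the Taylor remainder, and the halving of the windows makes a crude contraction sufficient. The proof uses only three facts about the confidence function: it increases from $0$ to $1$, it satisfies $8g'\le Z+xg(x)/n$, and it saturates by $4\sqrt{n\log(1/Z)}$.

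\end{document}
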